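# The Sample Complexity of Partially Adaptive Gradient Methods in Training Deep Diagonal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Padam interpolates between momentum gradient descent ($p=0$) and Amsgrad ($p=1/2$) through an adaptivity exponent $p$. Experiments suggest that an intermediate $p$ trains quickly without losing generalization. We determine how much adaptivity a model can tolerate in a standard setting: sparse regression with $d$ Gaussian features, learned by a depth-$L$ diagonal linear network with full-batch gradients. For $p\le\frac{L-2}{2L-2}$, Padam learns from $O(\log d)$ samples. Above this threshold, its small-step sample complexity is
$$\Theta(d^{\kappa}),\qquad \kappa=\min\Big\{1,\ \frac{2(L-1)p-(L-2)}{1-p}\Big\}.$$
For $p<1/2$ the bounds match up to constants, and the lower bound covers every initialization scale and every stopping time. From polynomially small initialization, Amsgrad needs $\tilde\Theta(d)$ samples at every depth. Below the threshold, small-step training with few samples takes polynomial time, while at the threshold $O(\log d)$ iterations suffice.

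## 1 Introduction

Adaptive methods such as Adam and Amsgrad [Reddi et al., 2018] often fit the training data faster than gradient descent and then predict worse [Wilson et al., 2017]. Chen et al. [2020] attributed this to excessive adaptivity. Their algorithm, Padam, replaces the square root in the denominator of Amsgrad by a power $p\in[0,1/2]$. They proved convergence to stationary points, and observed that $p=1/8$ combines fast training with good test accuracy on deep networks.

A stationarity bound does not say which solution is found. It also leaves open whether any positive $p$ already has a statistical cost, and whether the depth of the network matters. This leads to our question:

*How large can $p$ be before a depth-$L$ network loses the sample efficiency that it has under gradient descent, and how many samples does each larger $p$ cost?*

We answer it for diagonal linear networks, where gradient descent is known to learn sparse targets from logarithmically many samples. There are two critical exponents,
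$$p_1=\frac{L-2}{2L-2},\qquad p_2=\frac{L-1}{2L-1}.$$
Our contributions are as follows.

- We prove that for $p>p_1$ and $n\ll d^\kappa$ samples, small-step Padam reaches zero training loss while its predictor stays close to zero throughout training. The exponent $\kappa$ rises from $0$ at $p_1$ to $1$ at $p_2$.
- We prove matching upper bounds for the discrete algorithm, with arbitrary momentum parameters. For $p\le p_1$, a constant step size and $O(\log d)$ samples suffice.
- We prove that for $p<p_1$, small-step learning from few samples takes time polynomial in $d$, whatever the initialization scale. At $p=p_1$, both the sample size and the number of iterations are $O(\log d)$.

### 1.1 Additional Related Work

Wilson et al. [2017] constructed a least-squares problem on which adaptive methods converge to a multiple of $\operatorname{sign}(X^\top y)$ and fail to generalize. Zou et al. [2023] separated Adam from gradient descent on a two-layer convolutional network with a tailored data distribution. These results compare the two endpoints. Ours give the sample complexity along the whole interpolation, for standard Gaussian data.

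Sparse recovery by gradient descent on diagonal networks was established by Vaškevičius et al. [2019], Woodworth et al. [2020] and Li et al. [2021]. Our upper bound borrows the decomposition into signal and error coordinates from the first and third of these papers. The large-initialization case of our time bound is a lazy-training argument [Chizat et al., 2019].

The closest work is by Jacobs et al. [2026], who study steepest descent flows on deep diagonal networks. They identify a metric exponent, determined by the norm and the depth, that governs saddle escape and sparsity. The small-step limit of Padam agrees with their flow as long as every gradient coordinate is at its running maximum, and $p_1$ is the value at which their metric exponent equals one. Their aim is qualitative. We know of no earlier sample complexity lower bound as a function of the exponent, and we believe that $\kappa$ and the second threshold $p_2$ are new.

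A lower bound cannot simply be read off an implicit regularizer, because such characterizations generally fail for non-Euclidean descent on regression problems [Gunasekar et al., 2018]. We control the entire trajectory instead. Finally, Li et al. [2025] find that label noise can make Adam favor sparse solutions. That effect is a slow drift along the set of minimizers and is absent from our setting.

Section 2 recalls the algorithm and the model, and Section 3 derives the small-step limit. Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

**Notation.** Products, powers and maxima of vectors are entrywise. The columns of $X$ are $X_i$, and $X_I$ is the submatrix with columns in $I$. The conjugate exponent of $s$ is $s'$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $L,p,\beta_1,\beta_2$ and the signal level $b$ defined below. We assume $d\ge C$. The symbol $\asymp$ hides such constants, and $\tilde\Theta$ also hides logarithms.

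## 2 Review of Padam and Diagonal Networks

Fix $\beta_1,\beta_2\in[0,1)$, $p\in[0,1/2]$ and a step size $\alpha>0$. From $m_0=v_0=\hat v_0=0$, full-batch Padam computes $g_k=\nabla f(\theta_k)$ and sets
$$
\begin{aligned}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k, & v_k&=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\\
\hat v_k&=\max(\hat v_{k-1},v_k), & \theta_{k+1}&=\theta_k-\alpha\, m_k/\hat v_k^{\,p}.
\end{aligned}
$$

A diagonal linear network of depth $L\ge2$ has weights $\theta=(u^{\pm,1},\dots,u^{\pm,L})$, each block in $\mathbb R^d$. Its predictor and training loss on data $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ are
$$w=\prod_{l=1}^L u^{+,l}-\prod_{l=1}^L u^{-,l},\qquad f(\theta)=\frac1{2n}\|y-Xw\|_2^2 .$$
Every weight starts at a common value $\epsilon>0$. By symmetry the layers of each branch remain equal, so $w=(u^+)^L-(u^-)^L$. With
$$\rho=X^\top(y-Xw)/n,$$
the negative gradient of a weight in coordinate $i$ of branch $\pm$ is $\pm\rho_i(u_i^\pm)^{L-1}$.

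## 3 The Padam Flow

As $\alpha\to0$, the moving averages disappear but the running maximum remains. The limit is the *Padam flow*
$$
\dot u_i^\pm=\pm\frac{\rho_i\,(u_i^\pm)^{L-1}}{(M_i^\pm)^{2p}},\qquad M_i^\pm(t)=\max_{t'\le t}\,\big|\rho_i(t')\,u_i^\pm(t')^{L-1}\big| . \tag{1}
$$
Time corresponds to $\alpha$ times the number of iterations. Along the flow,
$$
\dot w_i=P_i\rho_i,\qquad \dot f=-\sum_iP_i\rho_i^2,\qquad P_i=L\sum_\pm\frac{(u_i^\pm)^{2L-2}}{(M_i^\pm)^{2p}} . \tag{2}
$$
Thus $P_i$ is the effective learning rate of $w_i$.

**Proposition 3.1.** *Suppose that $y$ is in the range of $X$ and $X^\top y$ has no zero entry. Then (1) has a unique global solution, and its weights are positive. As $\alpha\to0$, we have $\theta_{\lfloor t/\alpha\rfloor+1}\to\theta(t)$ uniformly on bounded intervals. If $f(\theta(t))$ decays exponentially, the convergence is uniform on $[0,\infty)$, and $f(\theta_k)\to0$ for all sufficiently small $\alpha$.*

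Throughout, let
$$q=1-2p,\qquad \gamma=(L-1)q,\qquad \kappa=\min\Big\{1,\frac{(1-\gamma)_+}{1-p}\Big\},\qquad s=\frac2\kappa\in[2,\infty].$$
Then $p>p_1$ is equivalent to $\gamma<1$, and $p<p_2$ is equivalent to $\kappa<1$. When $\gamma<1$, put $\nu=L/(1-\gamma)$. A direct calculation gives
$$
s=\max\{2,\,1+q\nu\},\qquad q\nu s'\le s, \tag{3}
$$
with equality in the second relation when $\kappa<1$.

The following heuristic explains $\kappa$. While its gradient grows, a weight obeys $\dot u=|\rho_i|^qu^\gamma$. If $\gamma\ge1$, leaving a small initialization takes a long time, and the coordinates with the largest correlations leave first. If $\gamma<1$, all coordinates leave together, with $|w_i|\propto|\rho_i|^{q\nu}$. The irrelevant features have $|\rho_i|\approx n^{-1/2}$, so their total contribution to the fit, relative to the signal, is about $d\,n^{-(1+q\nu)/2}$. For $\kappa<1$, this is small exactly when $n\gg d^\kappa$. The proofs must also handle the later phase, when correlations change sign and the running maxima retain the past.

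## 4 Generalization Analysis of Padam

**Assumption 4.1.** The entries of $X$ are independent standard Gaussians and $y=Xw^*$. The vector $w^*$ is fixed, $\|w^*\|_2=1$, and its nonzero entries have magnitude at least $b>0$.

The support $S$ of $w^*$ therefore has at most $b^{-2}$ elements. The test loss of $w$ is $\frac12\|w-w^*\|_2^2$. We say that Padam *learns* if some iterate satisfies $\|w_k-w^*\|_2\le1/2$. Assumption 4.1 is in force from now on, so the hypotheses of Proposition 3.1 hold almost surely.

**Theorem 4.2 (Lower bound).** *Let $p>p_1$. Put $\Gamma=1$ if $p<1/2$, and $\Gamma=\log^{4L}(d+1/\epsilon)$ if $p=1/2$. With probability at least $1-C/d$, the following holds for every $\epsilon>0$ such that $n\le c\,d^\kappa/\Gamma$. The training loss of the Padam flow tends to zero, and*
$$\sup_{t\ge0}\|w(t)\|_2^2\le C\,\Gamma\,\frac{\|y\|_2^2}{d^\kappa}.$$
*Both conclusions also hold for the entire sequence of Padam iterates whenever $\alpha<\alpha_0$, where $\alpha_0>0$ depends on the data and on $\epsilon$.*

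Since $\|y\|_2^2\approx n$, a sample of size $n=o(d^\kappa/\Gamma)$ leaves Padam with asymptotically the test loss of the zero predictor, at every iteration.

**Theorem 4.3 (Upper bound).** *Let $\delta\in(0,1/2]$ and $\mathcal T=\int_\epsilon^1x^{-\gamma}dx$. Suppose that one of the following holds:*

- *(a) $p<p_1$, $\ n\ge C\log d$, $\ \epsilon^L\le c\delta/d$, and $\alpha\le c$;*
- *(b) $p=p_1$, $\ n\ge C\log d$, $\ \epsilon\le c\delta/d$, and $\alpha\le c$;*
- *(c) $p_1<p<p_2$, $\ n\ge Cd^\kappa/\delta^2$, $\ \epsilon^L\le c\delta/d$, and $\alpha\le c\delta\epsilon$.*

*Then there is a deterministic $K\le C(\mathcal T+\log(1/\delta))/\alpha$ such that $\|w_K-w^*\|_2\le\delta$ with probability at least $1-C/d$.*

*If $p\ge p_2$ and $n\ge d$, then almost surely $w_k\to w^*$ for every $\epsilon>0$ and all sufficiently small $\alpha$.*

With probability at least $1-1/d$, we have $\|y\|_2^2\le2n+3\log d$. The two theorems therefore give the following.

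**Corollary 4.4.** *For $p_1<p<1/2$, the number of samples that small-step Padam needs in order to learn, with the best initialization scale and stopping time, is $\Theta(d^\kappa)$. For Amsgrad with $\epsilon\ge d^{-O(1)}$, it is $\tilde\Theta(d)$.*

Taking $p$ below $p_1$ has a cost in time.

**Theorem 4.5.** *Let $p<p_1$ and $C\log d\le n\le c\sqrt d$. With probability at least $1-C/d$, for every $\epsilon>0$, the Padam flow satisfies*
$$\|w(t)\|_2\le\tfrac14\qquad\text{for all } t\le c\,(d/n)^{(\gamma-1)/L}.$$

For $n\asymp\log d$, this matches Theorem 4.3(a) up to logarithms. The table summarizes the four regimes.

| Adaptivity | Samples to learn | Training time at that sample size |
|---|---|---|
| $p<p_1$ | $O(\log d)$ | $\tilde\Theta(d^{(\gamma-1)/L})$ |
| $p=p_1$ | $O(\log d)$ | $O(\log d)$ |
| $p_1<p<p_2$ | $\Theta(d^{(1-\gamma)/(1-p)})$ | $O(1)$ |
| $p_2\le p\le1/2$ | $\Theta(d)$, up to logarithms at $p=1/2$ | not studied |

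**Remark 4.6.** At depth two, $p_1=0$, so every positive $p$ has a polynomial cost. The choice $p=1/8$ needs $\Theta(d^{2/7})$ samples there. At depth three, $p_1=1/4$ and $p_2=2/5$. The same choice $p=1/8$ then needs only $O(\log d)$ samples, as it does at every greater depth. Although $p_1\to1/2$ as $L\to\infty$, Amsgrad stays in the linear regime at every fixed depth.

## 5 Conclusions and Future Work

On diagonal networks, depth determines how much adaptivity is harmless. The exponent $p_1$ keeps the logarithmic sample size of gradient descent and, for $L\ge3$, reduces its polynomial training time to a logarithmic one. This is a provable instance of the advantage that Chen et al. [2020] observed experimentally.

Our lower bounds concern full-batch gradients and small steps, and the threshold $\alpha_0$ is not explicit. Our upper bounds for $p<p_2$ use early stopping, and we have not optimized their dependence on sparsity. Minibatch noise changes $\hat v_k$ and may change $\kappa$. Determining the exponent as a function of the batch size is a natural next problem.

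## A Proof of the Main Theory

We use two lemmas, proved in Appendix B. The first addresses the main obstacle. A weight can grow, raise its running maximum, and shrink again, which might make its effective learning rate tiny. The lemma shows that this cannot happen to both branches of a coordinate at once.

**Lemma A.1.** *Let $\gamma<1$. Let $h$ be a locally Lipschitz scalar function with $h(0)\ne0$ and $|h|\le H$ on $[0,t]$. Let $u^\pm>0$ solve (1) for one coordinate, with $h$ in place of $\rho_i$, and put $M=\max(M^+,M^-)$. Then*
$$P(t)\ge c\,M(t)^{1+q}/H^2 .$$

Write $\hat\Sigma=X^\top X/n$. Let $n_*=d^\kappa$ if $\kappa>0$, and $n_*=\log d$ if $\kappa=0$.

**Lemma A.2.** *With probability at least $1-C/d$, all of the following hold.*

1. *$\|X^\top r\|_s\le C(\sqrt n+\sqrt{n_*})\|r\|_2$ for every $r\in\mathbb R^n$.*
2. *If $n\le cd$, then for every $r$, at least $0.9d$ indices satisfy $|\langle X_i,r\rangle|\ge\|r\|_2/20$.*
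3. *$\|X_I\|_{\rm op}\le C\sqrt{|I|\log(3d/|I|)}$ whenever $|I|\ge n$.*
4. *If $n\le d$, then $\|y\|_2\le d$ and $\min_i|\langle X_i,y\rangle|\ge d^{-2}\|y\|_2$.*
5. *If $n\ge n_*$, then $\|y\|_2$ and all $\|X_i\|_2$ are at most $C\sqrt n$. Moreover, for $i\in S$, column $i$ of $\hat\Sigma-I$ has $\ell_s$ norm at most $C\sqrt{n_*/n}$.*

We work on this event.

### A.1 Proof of Theorem 4.2

The proof is a bootstrap on the length of the trajectory. If the length is at most $\Lambda_*$, most normalized correlations stay below $C\sqrt{\log(3\Lambda_*)}$. Lemma A.1 then gives fast decay of the loss, which bounds the length by a power of $\log(3\Lambda_*)$.

**Normalization.** Put
$$r=\frac{y-Xw}{\|y\|_2},\qquad \ell=\|r\|_2\le1,\qquad h=X^\top r,\qquad \omega=\frac{d}{\|y\|_2}\,w,$$
and multiply all weights by $(d/\|y\|_2)^{1/L}$. Equation (1) is homogeneous in $\rho$ and in $u$ separately. After a linear change of time, it therefore holds for the new weights with $h$ in place of $\rho$. The new initial scale $\tilde\epsilon$ is at least $\epsilon$, by Lemma A.2(4). In these variables,
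$$
\dot r=-\frac1dX\dot\omega,\qquad \ell\dot\ell=-\frac1d\sum_iP_ih_i^2 . \tag{4}
$$
Write $|z|_a=(d^{-1}\sum_i|z_i|^a)^{1/a}$. Since $n\le n_*=d^{2/s}$, Lemma A.2(1) and duality give
$$
|h|_s\le C\ell,\qquad |\dot h|_s\le C\|\dot r\|_2,\qquad \|\dot r\|_2\le C|\dot\omega|_{s'}. \tag{5}
$$

Define
$$\Psi(a)=\big(\tilde\epsilon^{1-\gamma}+(1-\gamma)a\big)^{1/(1-\gamma)},\qquad F=\Psi^L-\tilde\epsilon^L,$$
and let $t_*$ solve $F(t_*)=1$. Then $\Psi'=\Psi^\gamma$, $F'=L\Psi^{L-1+\gamma}$, and $1\le aF'(a)/F(a)\le\nu$. Consequently, uniformly in $\tilde\epsilon$,
$$
\min(1,x^{\nu-1})\le t_*F'(xt_*)\le\nu\max(1,x^{\nu-1})\qquad(x>0). \tag{6}
$$

**Bounding the length.** Let $\psi_i=\max_\pm|\dot u_i^\pm|/(u_i^\pm)^\gamma$ and $A_i(t)=\int_0^t\psi_i$. By (1), $\psi_i\le|h_i|^q$. Also $u_i^\pm\le\Psi(A_i)$, so $|\dot\omega_i|\le2F'(A_i)\psi_i$. Define
$$\Lambda(t)=\int_0^t|\dot\omega|_{s'},\qquad B(t)=\frac1{t_*}\int_0^t|\psi|_{\nu s'} .$$
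Minkowski's inequality gives $|A|_{\nu s'}\le t_*B$. By (6) and Hölder's inequality, $\dot\Lambda\le C(1+B^{\nu-1})\dot B$. By (3) and (5), $|\psi|_{\nu s'}\le|h|_s^q\le C\ell^q$. Hence
$$
\Lambda\le C(B+B^\nu),\qquad B(t)\le\frac C{t_*}\int_0^t\ell^q . \tag{7}
$$

**The initial phase.** Let $t_1=\tau t_*$ for a small constant $\tau\le1$. By (5) and (7),
$$\Lambda(t_1)\le C\tau,\qquad \frac1d\sum_i\int_0^{t_1}|\dot h_i|\le C\tau .$$
Fix $\tau$ so that $\Lambda(t_1)<1$ and, by Markov's inequality, at most $0.1d$ of these integrals exceed $1/40$. Lemma A.2(2) then gives a set $I_0$ of at least $0.8d$ indices with $|h_i|\ge1/40$ throughout $[0,t_1]$.

**Bounding the correlations.** Let $\Lambda_*\ge1$ be an integer, chosen below, with $n\le d/(10\Lambda_*)$. Let $t_2\in(t_1,\infty]$ be the first time at which $\Lambda=\Lambda_*$. Split $[0,t_2)$ into at most $\Lambda_*$ intervals, on each of which $\Lambda$ increases by at most one. On such an interval $J$, with left endpoint $t_J$,
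$$\sup_J|h_i|\le|\langle X_i,r(t_J)\rangle|+\int_J|\langle X_i,\dot r\rangle| .$$
Put $N=\lceil d/(10\Lambda_*)\rceil\ge n$. By Lemma A.2(3), Cauchy–Schwarz and (5), the average of the right side over any $N$ indices is at most
$$H:=C\sqrt{\log(3\Lambda_*)},$$
where we take $H\ge1$. Thus fewer than $N$ indices have $\sup_J|h_i|>H$. Summing over the intervals, at most $0.1d$ indices exceed $H$ anywhere on $[0,t_2)$. Removing them from $I_0$ leaves a set $I_1$ with $|I_1|\ge0.7d$.

**Bounding the loss.** Let $i\in I_1$. On $[0,t_1]$ the sign of $h_i$ is constant, so one of the two weights, say $u$, is increasing. Its running maximum is at most $Hu^{L-1}$. Hence $\dot u\ge cu^\gamma/H$ and $u(t_1)\ge\Psi(ct_*/H)$.

For $t\ge t_1$ we have $M_i(t)\ge u(t_1)^{L-1}/40$. Since $(L-1)(1+q)=L-1+\gamma$, (6) gives
$$M_i(t)^{1+q}\ge cF'(ct_*/H)\ge cH^{1-\nu}/t_* .$$
By Lemma A.1, $P_i\ge cH^{-\nu-1}/t_*$ on $[t_1,t_2)$. At each time, Lemma A.2(2) shows that at least $0.6d$ indices of $I_1$ satisfy $|h_i|\ge\ell/20$. Therefore (4) yields
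$$
\ell(t)\le3\exp(-\lambda t/t_*)\quad\text{for }t<t_2,\qquad \lambda=cH^{-\nu-1}\le1 . \tag{8}
$$

**Closing the bootstrap.** If $p<1/2$, then $q>0$, and (7) and (8) give $B\le C/\lambda$ on $[0,t_2)$.

If $p=1/2$, then $\gamma=0$, $\nu=L$, $t_*\le1$ and $u_i^\pm\le\tilde\epsilon+t$. We also have $M_i^\pm\ge d^{-2}\tilde\epsilon^{L-1}$ by Lemma A.2(4), and $|h_i|\le C\sqrt d\,\ell$ by (5). With $x=\lambda t/t_*$, it follows that
$$\psi_i\le\min\{1,\ Cd^3(1+t/\epsilon)^{L-1}\ell\}\le\min\{1,\ Q\exp(-x/2)\},$$
where $Q=Cd^3\big(1+1/(\lambda\epsilon)\big)^{L-1}$. Integrating gives
$$B\le(2\log Q+2)/\lambda\le C\lambda^{-2}\log(d+1/\epsilon).$$

In both cases, (7) shows that on $[0,t_2)$,
$$\Lambda\le C\,\Gamma^{1/4}\big(\log(3\Lambda_*)\big)^{\nu(\nu+1)}\le C(\Gamma\Lambda_*)^{1/4},$$
with $C$ independent of $\Lambda_*$. Choose $\Lambda_*=\lceil C_0\sqrt\Gamma\rceil$, with $C_0$ large enough that the right side is at most $\Lambda_*/2$. The hypothesis on $n$ ensures $n\le d/(10\Lambda_*)$. By continuity, $t_2=\infty$.

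The loss therefore decays exponentially by (8). Since $s'\le2$,
$$\|w(t)\|_2\le\|w(t)\|_{s'}=\|y\|_2\,d^{-1/s}\,|\omega(t)|_{s'}\le\Lambda_*\|y\|_2\,d^{-\kappa/2}.$$
Proposition 3.1 transfers both conclusions to the iterates. ∎

### A.2 Proof of Theorem 4.3

First suppose that $p\ge p_2$ and $n\ge d$. Then $X$ is almost surely injective. The loss of the flow decreases, so $\rho$ is bounded. Lemma A.1 and $M_i(t)\ge M_i(0)>0$ bound each $P_i$ away from zero. By (2) the loss decays exponentially, and Proposition 3.1 gives the claim.

We turn to cases (a)–(c), in which $q>0$. By flipping columns of $X$ and exchanging branches, assume that $w_i^*>0$ on $S$. Call $u_i^+$, $i\in S$, the *signal weights* and all others *idle*. Put $e_{k,i}=w_i^*-(u^+_{k,i})^L$ on $S$ and $e_{k,i}=0$ elsewhere. Then $w^*-w_k=e_k-z_k$, where $z_k$ is the contribution of the idle weights.

Let $\sigma>0$ be a small constant. The constants in this proof do not depend on $\sigma$, and those in the statement are chosen after it. Set $\mu=\sigma$ in cases (a) and (b), and $\mu=\sigma\delta$ in case (c). We may then assume
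$$\sqrt{n_*/n}\le\mu,\qquad \alpha\max(1,\epsilon^{\gamma-1})\le\mu,\qquad \epsilon^L\le b/4,\qquad\epsilon\le1/2 .$$
With constants $c_1\le1$ and $C_1$ specified below, define
$$K_1=\lceil C_1\mathcal T/\alpha\rceil,\qquad R_k=\max\big\{(1-c_1\alpha)^{(k-K_1)_+},\ b\delta/2\big\}.$$
Let $K$ be the first index with $R_K=b\delta/2$. It satisfies the stated bound. We prove by induction that for $k\le K$,
$$
u_{k,i}^\pm\in(0,2]\ \ (i\in S),\qquad \|e_k\|_\infty\le R_k,\qquad \|z_k\|_{s'}\le\sigma\delta . \tag{9}
$$
At $k=K$, this gives $\|w_K-w^*\|_2\le\sqrt{|S|}\,b\delta/2+\sigma\delta\le\delta$.

The claim holds at $k=1$. Assume it up to some $k<K$. Lemma A.2(1) gives $\|\hat\Sigma\|_{s'\to s}\le C$. Together with Lemma A.2(5) and $\rho_j=\hat\Sigma(e_j-z_j)$, this shows that for $j\le k$,
$$
\|\rho_j-e_j\|_s\le CD_j,\qquad D_j:=\mu R_j+\sigma\delta\le\min\{2\mu,\ C\sigma R_j\}. \tag{10}
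$$

For a single weight $u$, let $G_j$ be its negative gradient and $M_j=\max_{l\le j}|G_l|$. Its update is
$$
u_{j+1}-u_j=\alpha\bar G_j/\hat v_j^{\,p},\qquad \bar G_j=\sum_{l\le j}(1-\beta_1)\beta_1^{j-l}G_l . \tag{11}
$$
Here $(1-\beta_2)M_j^2\le\hat v_j\le M_j^2$ and $|\bar G_j|\le M_j$. In particular, $|u_{j+1}-u_j|\le C\alpha|\bar G_j|^q$.

**Slow variation on the support.** Fix $\chi\in(1,2]$ with $\beta_1\chi^L<1$. For small $\sigma$, both $R_j$ and $D_j$ decrease by a factor of at most $\chi$ per step. Let $u$ be either weight of some $i\in S$. We claim that $u_{j+1}/u_j\in[1/\chi,\chi]$ for $j\le k$.

If this holds before step $j$, then
$$\pi_j:=\sum_{l\le j}(1-\beta_1)\beta_1^{j-l}u_l^{L-1}\asymp u_j^{L-1},\qquad |\bar G_j|\le Cu_j^{L-1}.$$
When $u_j\ge\epsilon$, the relative step is at most $C\alpha u_j^{\gamma-1}\le C\mu$. When $u_j<\epsilon$, we use $M_j\ge|G_1|\ge b\epsilon^{L-1}/2$ to bound it by $C\alpha\epsilon^{\gamma-1}\le C\mu$. This proves the claim for small $\sigma$.

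Thus $\bar G_j=\pm\pi_j\tilde\rho_j$, where $\tilde\rho_j$ is a convex combination of $\rho_{l,i}$, $l\le j$, with coefficients at most $C(\beta_1\chi^{L-1})^{j-l}$. In particular, $|\tilde\rho_j|\le CR_j$.

**Bounding the momentum error.** For the signal weight $u$ of coordinate $i$, the mean value theorem gives
$$e_{j+1,i}=e_{j,i}-\eta_j\tilde\rho_j,\qquad \eta_j\asymp\alpha\,u_j^{2L-2}/M_j^{2p}.$$
Let $l\le j$ be the last index with $u_l^L\le b/2$. Then $\rho_{l,i}\ge b/4$ by (10), and $u_l\ge cu_j$ by slow variation and (9). Hence $M_j\ge cu_j^{L-1}$ and $\eta_j\le C\alpha\le1$.

It follows that $|e_{j+1,i}-e_{j,i}|\le CD_j$. For either branch of coordinate $i$, we obtain
$$
|\tilde\rho_j-e_{j,i}|\le C\sum_{l\le j}(\beta_1\chi^{L})^{j-l}(1+j-l)\,D_j\le CD_j . \tag{12}
$$

**Bounding the signal error.** By (10) and (12), for small $\sigma$,
$$
e_{j+1,i}=(1-\eta_j)e_{j,i}+\eta_j\zeta_j,\qquad |\zeta_j|\le\min\{R_j/2,\ b/4,\ C\mu\}. \tag{13}
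$$
Since $e_{1,i}\ge0$, this implies $e_{j,i}\ge-C\mu$. It also shows that once the signal weight satisfies $u_j^L\ge b/2$, it continues to do so.

Before that point, $\tilde\rho_j\ge b/4$ and $u_j$ increases. Then $M_j\le Cu_j^{L-1}$ and $u_{j+1}-u_j\ge c\alpha u_j^\gamma$, so $\int_{u_j}^{u_{j+1}}x^{-\gamma}dx\ge c\alpha$. For $C_1$ large, this phase ends by iteration $K_1$.

After it ends, $u_j\ge c$ and $M_j\le C$, so $\eta_j\ge2c_1\alpha$ for a suitable $c_1$. Whether $k<K_1$ or $k\ge K_1$, (13) now gives
$$|e_{k+1,i}|\le(1-\eta_k/2)R_k\le R_{k+1}.$$
In particular, $0<u^+_{k+1,i}\le2$.

**Bounding the idle weights.** Let $u$ be an idle weight of coordinate $i$, and put $\bar u_j=\max_{l\le j}|u_l|$. For $i\notin S$, (11) gives
$$|u_{j+1}-u_j|\le C\alpha\,\bar u_j^\gamma\sum_{l\le j}(1-\beta_1)\beta_1^{j-l}|\rho_{l,i}|^q .$$
For $i\in S$, the weight is positive, and $\tilde\rho_j\ge-C\mu$ by (12) and the bound $e_{j,i}\ge-C\mu$. Hence $u_{j+1}-u_j\le C\alpha\mu^qu_j^\gamma$. Summing over $j$ yields
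$$\int_\epsilon^{\bar u_{k+1}}x^{-\gamma}dx\le A_i:=\begin{cases}C\alpha\sum_{j\le k}|\rho_{j,i}|^q,& i\notin S,\\ C\alpha k\mu^q,& i\in S.\end{cases}$$
By (10) and Minkowski's inequality,
$$\|A\|_{s/q}\le C\mu^q\big(\mathcal T+\log(1/\delta)\big).$$

In cases (a) and (b), $\mathcal T\ge\log(1/\epsilon)\ge c\log(1/\delta)$, so $A_i\le C\sigma^q\mathcal T$. For small $\sigma$, this forces $\bar u_{k+1}\le2\epsilon$ in case (a) and $\bar u_{k+1}\le\sqrt\epsilon$ in case (b). The conditions on $\epsilon$ then give $\|z_{k+1}\|_1\le\sigma\delta$.

In case (c), $\mathcal T\le C$ and $\bar u_{k+1}^L\le C(\epsilon^L+A_i^\nu)$. By (3), $\nu s'=s/q$ and $q\nu>1$. Therefore
$$\|z_{k+1}\|_{s'}\le Cd\epsilon^L+C\log^\nu(1/\delta)\,(\sigma\delta)^{q\nu}\le\sigma\delta$$
for small $\sigma$, uniformly in $\delta$.

In all cases, $(u^-_{k+1,i})^L=|z_{k+1,i}|\le1$ on $S$. This proves (9) at $k+1$. ∎

### A.3 Proof of Theorem 4.5

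Here $\gamma>1$. Let $\ell=\|y-Xw\|_2/\sqrt n\le C$. By Lemma A.2(5), $|\rho_i|\le C\ell$, so every weight satisfies $|\dot u|\le C\ell^qu^\gamma$. Put $\epsilon_1=(C_2n/d)^{1/L}$ for a large constant $C_2$.

Suppose that $\epsilon\ge\epsilon_1$. As long as all weights lie in $[\epsilon/2,2\epsilon]$, we have $P_i\ge c\epsilon^{L-1+\gamma}$. Lemma A.2(2) gives $\|\rho\|_2^2\ge c\,\ell^2d/n$. By (2), $\ell$ decays exponentially at rate at least $c\epsilon^{L-1+\gamma}d/n$. Each weight therefore moves by at most
$$C\epsilon^{1-L}n/d\le\epsilon/4,$$
where the inequality fixes $C_2$. So the weights never leave the interval, and $\|w(t)\|_\infty\le Cn/d$ for all $t$.

Suppose that $\epsilon<\epsilon_1$. Since $\dot u\le Cu^\gamma$, all weights stay below $2\epsilon_1$ until time $c\epsilon_1^{1-\gamma}$. Until then, we again have $\|w(t)\|_\infty\le Cn/d$.

In either case, $\|w(t)\|_2\le Cn/\sqrt d\le1/4$ on the stated time interval. ∎

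## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

For each branch, define
$$U^\pm=(M^\pm/H)^{1/(L-1)},\qquad Z^\pm=(U^\pm)^{1-\gamma}\,\Phi(u^\pm/U^\pm),\qquad \Phi(x)=\frac1{1-\gamma}+\int_1^x\xi^{1-L}d\xi .$$
These are locally Lipschitz functions of time. Dropping the superscripts and writing $x=u/U$, we compute
$$\partial_uZ=(M/H)^{2p}u^{1-L},\qquad \partial_UZ=U^{-\gamma}\Big(1-x^{2-L}+(1-\gamma)\int_1^x\xi^{1-L}d\xi\Big).$$
The second expression is nonnegative for $x\ge1$. A running maximum can increase only when $M=|h|u^{L-1}\le Hu^{L-1}$, and then $x\ge1$. Hence, almost everywhere,
$$\dot Z^\pm\ge\partial_uZ^\pm\,\dot u^\pm=\pm h/H^{2p}.$$
At time zero, $x\ge1$ in both branches. Thus $Z^++Z^-$ starts positive and never decreases.

Suppose without loss of generality that $U^+\ge U^-$ at time $t$. If $\Phi(u^+/U^+)\ge-1$, then $u^+\ge cU^+$, because $\Phi(x)\to-\infty$ as $x\to0$.

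Otherwise, $Z^-\ge-Z^+\ge(U^+)^{1-\gamma}$. Since $\gamma\le L-1$, we have $\Phi(x)\le x^{1-\gamma}/(1-\gamma)$ for all $x>0$. So $Z^-\le(u^-)^{1-\gamma}/(1-\gamma)$, which gives $u^-\ge cU^+$.

In both cases, $\max(u^+,u^-)^{L-1}\ge cM/H$ with $M=\max(M^+,M^-)$. Therefore
$$P\ge c\,(M/H)^2M^{-2p}=c\,M^{1+q}/H^2 .\qquad∎$$

### B.2 Proof of Lemma A.2

We use standard estimates from Vershynin [2018]. Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, so that $\mathbb E\|\xi\|_s\le C\sqrt{n_*}$. Note also that $\log d\le Cn_*$.

1. Chevet's inequality gives $\mathbb E\|X^\top\|_{2\to s}\le C(\sqrt n+\mathbb E\|\xi\|_s)$. Since $s\ge2$, this norm is $1$-Lipschitz in the entries of $X$, and Gaussian concentration applies.

2. For a unit vector $r$, the slab $\{x:|\langle x,r\rangle|<1/20\}$ has Gaussian measure below $0.04$. These slabs have VC dimension $O(n)$. The uniform deviation of their empirical measures over the $d$ columns therefore has mean at most $C\sqrt{n/d}$. By bounded differences, it is at most $0.06$ with probability $1-\exp(-cd)$.

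3. We have $\mathbb P(\|X_I\|_{\rm op}>\sqrt n+\sqrt{|I|}+x)\le\exp(-x^2/2)$. Take $x^2=6|I|\log(3d/|I|)$ and sum over all $I$. There are at most $(3d/N)^N$ sets of size $N$.

4. The first bound is Markov's inequality for $\|y\|_2^2$. The variable $\langle X_i,y\rangle/\|y\|_2$ is distributed as $w_i^*\|y\|_2+(1-w_i^{*2})^{1/2}\xi_1$, with independent summands. The variables $\|y\|_2$ and $\xi_1$ have densities bounded by one, and one of the two coefficients has magnitude at least $1/\sqrt2$. The sum thus has a bounded density, and a union bound over $i$ applies.

5. Chi-square concentration bounds $\|y\|_2$, the column norms and the diagonal of $\hat\Sigma-I$. Given $X_i$, the other entries of column $i$ are independent $N(0,\|X_i\|_2^2/n^2)$ variables. Concentration of $\|\xi\|_s$ and a union bound over $S$ finish the proof. ∎

### B.3 Proof of Proposition 3.1

In this proof, constants may also depend on the data and on $\epsilon$.

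**Existence.** Since $M_i^\pm\ge M_i^\pm(0)>0$, the right side of (1) is a locally Lipschitz functional of the past path in the supremum norm. Picard iteration gives a unique local solution. Each $\dot u/u$ is locally bounded, so the weights stay positive. Moreover, $\|\dot\theta\|_2^2\le-C\dot f$. Hence $\|\theta(t)-\theta(0)\|_2\le C\sqrt t$, and the solution is global.

**Bounded intervals.** Fix $T$. Stop the iterates when they leave a fixed ball that contains a neighborhood of $\theta([0,T])$. Since $\hat v_k\ge(1-\beta_2)g_1^2>0$, each step has size $O(\alpha)$, so $g_k-g_j=O(\alpha|k-j|)$. It follows that
$$m_k-g_k=O(\alpha+\beta_1^k),\qquad v_k-g_k^2=O(\alpha+\beta_2^k).$$
The first $\lceil\alpha^{-1/2}\rceil$ steps move the iterates by $O(\sqrt\alpha)$. Since $v_k\le\max_{j\le k}g_j^2$ always holds, for all later $k$ we get
$$m_k=g_k+O(\sqrt\alpha),\qquad \hat v_k=\max_{j\le k}g_j^2+O(\sqrt\alpha).$$
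Padam is thus an Euler scheme for (1) with velocity error $O(\sqrt\alpha)$. Grönwall's inequality bounds its distance from the flow on $[0,T]$ by $O(\sqrt\alpha)$. In particular, the iterates are not stopped when $\alpha$ is small.

**The infinite interval.** Suppose that the loss of the flow decays exponentially. Then $|\dot u/u|\le C(1+t)^L\exp(-ct)$, so $\theta(t)$ tends to a point $\theta_\infty$ with positive entries. The residual lies in the range of $X$. Hence $\|\nabla f\|_2^2\ge cf$ on a small ball around $\theta_\infty$.

Write $\|x\|_{(k)}^2=\sum_jx_j^2/\hat v_{k,j}^{\,p}$. These norms are nonincreasing in $k$. They are uniformly equivalent to the Euclidean norm as long as the iterates have stayed in a fixed bounded set. For $k\ge2$, define
$$V_k=f(\theta_k)+\frac{\alpha\beta_1}{2(1-\beta_1)}\|m_{k-1}\|_{(k-1)}^2 .$$
Use local smoothness of $f$ and the identity $g_k=m_k+\frac{\beta_1}{1-\beta_1}(m_k-m_{k-1})$. For small $\alpha$ and $\theta_k$ in the ball, they give
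$$V_k-V_{k+1}\ge c\alpha\big(\|m_k\|_2^2+\beta_1\|m_k-m_{k-1}\|_2^2\big)\ge c\alpha\max\{\|m_k\|_2^2,\ V_k\}.$$
Thus $V_k$ decays geometrically, and $\|\theta_{k+1}-\theta_k\|_2\le C(\sqrt{V_k}-\sqrt{V_{k+1}})$.

Take $T$ large and then $\alpha$ small, and let $k_0=\lfloor T/\alpha\rfloor$. Both $\|\theta_{k_0}-\theta_\infty\|_2$ and $V_{k_0}$ can be made arbitrarily small. The total movement after $k_0$ is at most $C\sqrt{V_{k_0}}$, so the iterates stay in the ball and arbitrarily close to $\theta_\infty$. This proves both remaining claims. ∎
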